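# Consistency and Optimal Decision Rules for the E Model with Geometric Data: Two Periods Suffice for $\Sigma^1_1$-Completeness

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Charnes and Kirby¹ admitted every decision rule that depends only on past observations, and sought the structure of the best one. This paper keeps their model and their class of rules, and shows how little structure can be guaranteed when the data are discrete and unbounded.

## CONTENTS

1. Introduction
2. A Chance-Constrained Example: A Stocking Problem
3. Earlier Work on Multiperiod Problems
4. The Geometric E Model
5. Recursion Theory
6. Conditions That the Constraints Can Enforce
7. The Class of Feasible Decision Rules
8. Other Distributions and Some Special Cases
9. Examples

## ABSTRACT

The E model of chance-constrained programming is studied with finitely many individual constraints on total probabilities. No tolerance is allowed in the prescribed levels, and decision rules are nonrandomized but unrestricted in form and growth. For two-period models with rational coefficients, whose right-hand sides are affine in three independent geometric variables and two fair coins, the sets of zero-one sequences that a component of the feasible rules can trace are shown to be precisely the $\Sigma^1_1$ (effectively analytic) sets. Hence consistency of such models is $\Sigma^1_1$-complete. A consistent model may have neither a hyperarithmetical feasible rule nor a hyperarithmetical allocation of conditional risk. The set of levels at which one fixed model is consistent need not be Borel. With three periods and fair coins, every $\Sigma^1_1$ set also occurs for Poisson or negative binomial data, at levels arbitrarily close to one.

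## 1. INTRODUCTION

In a linear program every inequality must hold. In a chance-constrained program each must hold with a stated probability. When decisions and observations alternate over $n$ periods, this gives the E model:

maximize

$$E(c_1^TX_1+\dots+c_n^TX_n)$$

subject to

$$P(A_{j1}X_1+\dots+A_{jj}X_j\le b_j)\ge\alpha_j,\qquad X_j\ge0,\qquad j=1,\dots,n.\tag{1}$$

The constraints are read row by row, and $P$ refers to the joint distribution of all the data. The costs will be constant, so $X_j$ may be any function of $b_1,\dots,b_{j-1}$.

Charnes and Kirby¹ treat problem 1 in two steps. They first replace $\alpha_j$ by conditional levels $\bar\alpha_j$ that may vary with the past. They then describe the optimal rules as piecewise linear in the resulting conditional fractile points and the earlier decisions. They regard the determination of $\bar\alpha_j$ as very hard and leave it open. They also discuss whether the constraints are consistent and whether the optimal value is finite.

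The present paper shows that this program cannot be completed in general, even for two periods with geometric data. The obstruction is stronger than undecidability, and its extent is found exactly. Roughly, a set is $\Sigma^1_1$ if membership means that some infinite sequence of integers passes all of a computable list of tests. The feasible rules are described in this way simply because a rule is a countable array of numbers. Theorem 1 says that, for a zero-one component of the rule, nothing further is true in general: every such set occurs.

Four consequences follow for these models.

- Consistency and finiteness cannot be decided, even with an oracle for the halting problem. Inconsistency has no general certificate of the Farkas type (Corollary 1).
- The optimal decision can be forced to follow the indicator of the primes, of the halting set, or of any other $\Sigma^1_1$ set of integers (Corollary 2).
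- Suitable conditional levels $\bar\alpha_2$ may exist although none is computable, or even hyperarithmetical (Example 1).
- The set of attainable levels may fail to be Borel (Example 2).

Two periods is the least possible, since a one-period model is a linear program in the fractile points. Theorem 2 carries the construction, with one more period, to a class of distributions that includes the Poisson.

## 2. A CHANCE-CONSTRAINED EXAMPLE: A STOCKING PROBLEM

Let demands $K,K'$ be independent, each equal to $k=0,1,\dots$ with probability $\frac34 4^{-k}$. A stock $y=y(K)\ge0$ is chosen after the first demand is seen. Management requires

$$P(y\le K')\ge\tfrac14,\qquad P(y\ge K'+1)\ge\tfrac34.\tag{2}$$

The two events are disjoint, so one of them must always occur. Hence every $y(k)$ is an integer, and the first probability equals $1/4$. This can be written

$$\sum_{k\ge0}\left(4^{-k}-4^{-k-y(k)}\right)=1.$$

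If $k_0$ is the first index with $y(k_0)>0$, the sum lies between $\frac34 4^{-k_0}$ and $\frac43 4^{-k_0}$. Thus $k_0=0$. The remaining terms add up to $4^{-k_0-y(k_0)}$, so by the same estimate the next index with positive stock is $k_1=k_0+y(k_0)$. This continues forever.

The feasible rules therefore correspond to the infinite sequences $0=k_0<k_1<\cdots$, with $y(k_i)=k_{i+1}-k_i$ and $y=0$ elsewhere. Each such rule is feasible because the sum telescopes.

Thus two constraints have tied together infinitely many mutually exclusive histories. In what follows this effect is used to make the size of the observed demand serve as the clock of an infinite computation.

## 3. EARLIER WORK ON MULTIPERIOD PROBLEMS

Eisner, Kaplan, and Soden² examined the possible readings of the probability operator in the E model. Garstka and Wets³ exhibited difficulties in prescribing a functional form for optimal rules. Later lower bounds concern running time. Programs with a joint chance constraint and finitely many scenarios are NP-hard,⁴ and two-stage linear programs with uniform data are #P-hard,⁵˒⁶ even with one random variable.⁷ Linear programs with constructive real coefficients can be algorithmically unsolvable,⁸ whereas the coefficients here are rational.

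The closest results known to me concern probabilistic temporal logic. Brázdil, Brožek, Forejt, and Kučera⁹ proved undecidability of strategy synthesis, and Chodil and Kučera¹⁰ proved $\Sigma^1_1$-hardness of satisfiability. The idea of encoding counters in exact probabilities comes from that literature. Its constructions use an infinite horizon and impose probability conditions afresh at infinitely many states. Here there are two periods, linear inequalities, and finitely many probabilities in all. I know of no earlier $\Sigma^1_1$-hardness theorem, or characterization like Theorem 1, for finite-horizon stochastic linear programs.

Two other ideas are borrowed. Opposing probability thresholds are used to force an equation in subset-sum reductions for pure strategies.¹¹ The link between $\Sigma^1_1$ and machines that guess integers goes back to Chandra.¹² The step added here is that finitely many total chance constraints can copy an unbounded integer from every history to the next (Lemma 5 and Section 7).

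## 4. THE GEOMETRIC E MODEL

Write $\mathbb N=\{0,1,\dots\}$ and fix a rational $q\in(0,1)$. Problem 1 with $n=2$ is called a *geometric model* under the following assumptions.

(a) The $A_{ji}$ and $c_j$ are rational constants, and every level is $1/2$ or $1$.

(b) The variables $K,K',K'',C,D$ are independent. The first three equal $k\in\mathbb N$ with probability $(1-q)q^k$. The last two are fair coins with values 0 and 1.

(c) $b_1=(K,C,D)$, and $b_2$ is a rational affine function of $K,C,D$ and $Z=K'-K''$.

Put $M=2K+C$. The *history* on which $X_2$ depends is then the pair $(M,D)\in\mathbb N\times\{0,1\}$. The *trace* of a rule is the sequence $f$ whose term $f(m)$ is the first component of $X_2$ at the history $(m,0)$.

A model is *consistent* if it has a feasible rule. Its *optimal value* is the supremum of the objective over the feasible rules for which the expectation is defined.

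A row of level 1 is called *sure*. It must hold at every sample point of positive probability. Variables unrestricted in sign will be used as abbreviations for differences of nonnegative variables. In all the models constructed, $X_1$ is absent and the first-period rows read $0\le b_1$.

Every integer is a possible value of $Z$, and

$$P(Z\ge j)=\frac{q^j}{1+q},\qquad P(Z\ge1-j)=1-\frac{q^j}{1+q},\qquad j\in\mathbb N.\tag{3}$$

Finally, a *polyhedral set* will mean a finite union of rational closed polyhedra.

## 5. RECURSION THEORY

A condition on integers and integer sequences is *arithmetical* if it is built from decidable relations, applied to integers and to terms of the sequences, by connectives and quantifiers over integers. It is $\Sigma^1_1$ if it has the form "there is an integer sequence $\psi$ such that an arithmetical condition holds."

A $\Sigma^1_1$ set of integers is *complete* if every other reduces to it by a computable map. A set of integers is *hyperarithmetical* if both it and its complement are $\Sigma^1_1$. This includes the decidable sets, the halting set, and all its finite iterates. A countable array of reals $(a_i)$ is hyperarithmetical if the set of pairs $(i,\rho)$, with $\rho$ rational and $\rho<a_i$, is.

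The following facts are standard. See Rogers¹³ (Ch. 16) and, for (e), Kechris¹⁴ (Section 27).

**Lemma 1.**

(a) The $\Sigma^1_1$ conditions are closed under conjunction, disjunction, and both integer quantifiers.

(b) Every $\Sigma^1_1$ condition on $\nu\in\mathbb N$ and $f\in\{0,1\}^{\mathbb N}$ can be written $\exists\psi\in\mathbb N^{\mathbb N}\ \forall k\ V(\nu,f|k,\psi|k)$. Here $V$ is decidable and $f|k$ denotes the first $k$ terms.

(c) There is a $\Sigma^1_1$-complete set $J\subseteq\mathbb N$. Its complement is not $\Sigma^1_1$.

(d) Anything defined arithmetically from a hyperarithmetical object is hyperarithmetical. Some nonempty $\Sigma^1_1$ subset of $\{0,1\}^{\mathbb N}$ has no hyperarithmetical member.

(e) Some $\Sigma^1_1$ subset of $\{0,1\}^{\mathbb N}$ is not Borel. The codes of trees on $\mathbb N$ with an infinite branch form one.

Sets $S_\nu\subseteq\{0,1\}^{\mathbb N}$, $\nu\in\mathbb N$, form a $\Sigma^1_1$ *family* if the condition $f\in S_\nu$ is $\Sigma^1_1$.

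**Lemma 2.** For every $\Sigma^1_1$ family there are an integer $d$ and a polyhedral set $R\subseteq\mathbb R^{2+2d}$ with two properties.

(i) Every $(w,\phi,x,x')\in R$ has $\phi\in\{0,1\}$, $x_i\ge0$, and $x_i'\ge x_i+1$ for $i=1,\dots,d$.

(ii) $f\in S_\nu$ if and only if there are integer vectors $x(0)=0,x(1),\dots$ such that $(\nu,f(m),x(m),x(m+1))\in R$ for all $m$.

*Proof.* A machine with finitely many registers, which can be incremented, decremented, and tested for zero, can evaluate any computable function.¹⁵ Allow three further instructions: load $\nu$, copy a register, and place an arbitrary nonnegative integer in a register. The instruction number and all registers start at zero.

Add a register $B$ which at every step $m$, whatever instruction is executed, changes by

$$B(m+1)=2B(m)+1+f(m).$$

The binary expansion of $B(m)+1$ is $1f(0)\cdots f(m-1)$.

The program works in rounds $k=0,1,\dots$ and begins round $k$ holding $k$ and a code for $\psi|k$. At least $k$ steps have elapsed, so it can recover $f|k$ from a copy of $B$. It halts if $V(\nu,f|k,\psi|k)$ is false. Otherwise it guesses $\psi(k)$ and begins the next round. By Lemma 1(b), an infinite run exists exactly when $f\in S_\nu$.

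Let $\xi$ list the instruction number and the registers. On integer points, each branch of each instruction is described by linear equations and inequalities in $(\nu,f(m),\xi(m),\xi(m+1))$. The halting instruction has no successor.

Now put $x=(x^+,x^-)$, substitute $\xi=x^+-x^-$, and add the conditions in (i). No run is lost, since the increments of $x^+$ and $x^-$ can be taken to be one plus the positive and negative parts of the increments of $\xi$. ∎

## 6. CONDITIONS THAT THE CONSTRAINTS CAN ENFORCE

A *switch* is a pair of last-period variables $u,v\ge0$ with the rows

$$P(u+v\ge1)\ge1,\qquad P(u\le0)\ge\tfrac12,\qquad P(v\le0)\ge\tfrac12.\tag{4}$$

The events $u=0$ and $v=0$ are disjoint, so exactly one occurs at each history of positive probability. The other variable may be as large as desired.

**Lemma 3.** Suppose that the last decision is based on $(H,D)$, where $H$ is discrete and $D$ is an independent fair coin. Let $W$ be a vector of observed random variables and decision variables. Let $U$ be a polyhedral set and $Q$ a rational polyhedron. Switches and sure rows can be added so that a given rule can be extended to satisfy them if and only if, with probability one,

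$$W\in U\ \text{ when }D=0,\qquad W\in Q\ \text{ when }D=1.\tag{5}$$

*Proof.* Let $U$ be the union of the polyhedra $U_1,\dots,U_s$. Add switches $(u_i,v_i)$, $i=0,\dots,s$, and the sure rows

$$u_0\ge D,\qquad v_0\ge1-D,\qquad u_0+v_1+\dots+v_s\ge1.$$

For each inequality $\lambda(W)\le0$ defining $Q$, add the sure row $\lambda(W)\le v_0$. For each inequality $\lambda(W)\le0$ defining $U_i$, add the sure row $\lambda(W)\le u_0+u_i$.

Suppose these rows hold. If $D=1$, then $u_0>0$, so $v_0=0$ and $W\in Q$. If $D=0$, then $v_0>0$ and $u_0=0$. Some $v_i$ with $i\ge1$ is then positive, so $u_i=0$ and $W\in U_i$.

Conversely, assume relation 5. At $(H,0)$ choose $i$ with $W\in U_i$. Set $u_0=u_i=0$, and set $v_j=0$ for $j\ne0,i$. At $(H,1)$ set the opposite member of every switch to zero. At each history give the remaining switch variables the largest of 1 and the numbers $\lambda(W)$. All sure rows hold. Since $(H,0)$ and $(H,1)$ are equally likely, each switch variable vanishes with probability $1/2$. ∎

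In a geometric model, a second-period variable $y$ is said to be *balanced* by the rows

$$P(y\le Z)\ge\tfrac12,\qquad P(y\ge Z+1)\ge\tfrac12.\tag{6}$$

**Lemma 4.** Rows 6 hold if and only if $y$ is an integer at every history and $P(Z\ge y)=1/2$.

*Proof.* The two events are disjoint, so the rows imply $P(Z<y<Z+1)=0$. If $y$ were fractional at some history, the value $Z=\lfloor y\rfloor$ would contradict this. For integer $y$ the events are complementary. ∎

The next lemma converts two numerical equations into infinitely many equalities.

**Lemma 5.** Let $g_m,h_m$ $(m\ge k)$ and $t_a$ $(a\in\mathbb N)$ be positive, with $\sum g_m<\infty$ and

$$t_{a+1}\le\tfrac14t_a,\qquad h_{m+1}\le\tfrac14h_m,\qquad g_{m+1}t_{a+1}\le\tfrac14g_mt_a.$$

Put $G_e(m,a)=g_mh_m^et_a$ for $e=0,1$. Let $a\ge0$ and $0\le x_m<x_m'$ $(m\ge k)$ be integers. Then

$$\sum_{m\ge k}\left[G_e(m,x_m)-G_e(m+1,x_m')\right]=G_e(k,a),\qquad e=0,1,\tag{7}$$

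if and only if $x_k=a$ and $x_{m+1}=x_m'$ for all $m\ge k$.

*Proof.* The series converge absolutely, and they telescope if the equalities hold.

Conversely, assume Eq 7 and put $z_m=G_0(m,x_m)/G_0(k,a)$. Because $x_m'\ge x_m+1$, each bracket lies between $3/4$ and $1$ times its first term. The equation with $e=0$ therefore gives

$$\sum_{m\ge k}z_m\le\tfrac43.$$

The equation with $e=1$ gives

$$1\le\sum_{m\ge k}\frac{h_m}{h_k}z_m\le z_k+\tfrac14\cdot\tfrac43.$$

Thus $2/3\le z_k\le4/3$. But $z_k=t_{x_k}/t_a$, which is at most $1/4$ if $x_k>a$ and at least 4 if $x_k<a$. Hence $x_k=a$.

Cancelling $G_e(k,a)$ leaves Eq 7 with $k+1$ in place of $k$ and $x_k'$ in place of $a$. The lemma follows by induction. ∎

## 7. THE CLASS OF FEASIBLE DECISION RULES

### Theorem 1

Fix any rational $q\in(0,1)$. A set $S\subseteq\{0,1\}^{\mathbb N}$ is the set of traces of the feasible rules of some geometric model if and only if $S$ is $\Sigma^1_1$.

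For a $\Sigma^1_1$ family $(S_\nu)$, the models can be chosen identical except for two constant entries of $b_2$, which are $\nu$ and $-\nu$.

*Proof. Necessity.* A rule is a countable array of reals, so its integer parts and binary digits can be coded by one integer sequence. That a row holds at a given value of $(K,C,D,Z)$ is an arithmetical condition on this code. The row holds with probability at least $\alpha$ exactly when, for each rational $\rho<\alpha$, it holds on some finite set of sample points of probability greater than $\rho$. This too is arithmetical. Hence the existence of a feasible rule with trace $f$ is $\Sigma^1_1$, uniformly in the data of the model.

*Construction.* A single set is a constant family, so it suffices to treat families. Take $R$ from Lemma 2 and a positive integer $L$ with $q^L\le1/4$.

The first component of $X_2$ is $\phi$. The next is $w$, with sure rows $w\le\nu$ and $-w\le-\nu$. There are also variables, unrestricted in sign,

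$$x_i,\quad x_i',\quad y_{ie\gamma},\qquad i=1,\dots,d,\quad e,\gamma\in\{0,1\}.$$

Each of these is balanced by rows 6. By Lemma 3, require when $D=0$ that $(w,\phi,x,x')\in R$ and

$$y_{ie\gamma}=\begin{cases}L[x_i'+(1+e)(M+1)]-K,&C=\gamma,\\[2pt]1+K-L[x_i+(1+e)M],&C=1-\gamma.\end{cases}\tag{8}$$

These conditions define a polyhedral set. When $D=1$ require only

$$\phi=0,\qquad y_{ie0}=C,\qquad y_{ie1}=0.\tag{9}$$

*The probabilities.* Consider any rule that meets these polyhedral conditions and has integer $x,x'$. Write $x(m),x'(m)$ for the values at the history $(m,0)$, and put

$$G_e(m,a)=q^{L[a+(1+e)m]},\qquad\kappa=\frac{1-q}{4(1+q)}.$$

The history $(m,0)$ has probability $(1-q)q^K/4$, where $K=\lfloor m/2\rfloor$. The first line of Eq 8 is nonnegative and the second is at most 1, so Eq 3 applies. The contribution of this history to $P(Z\ge y_{ie\gamma})$ is

$$\begin{cases}\kappa\,G_e(m+1,x_i'(m)),&m\equiv\gamma\pmod2,\\[2pt](1-q)q^K/4-\kappa\,G_e(m,x_i(m)),&m\not\equiv\gamma\pmod2.\end{cases}$$

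The terms $(1-q)q^K/4$ in the second line sum to $1/4$. By Eq 9, the histories with $D=1$ contribute $1/4$ if $\gamma=0$. They contribute $1/(2+2q)=1/4+\kappa$ if $\gamma=1$.

Since $G_e(0,0)=1$, the conditions $P(Z\ge y_{ie\gamma})=1/2$ for $\gamma=0,1$ are, respectively,

$$\begin{aligned}\sum_{m\text{ odd}}G_e(m,x_i(m))&=\sum_{m\text{ even}}G_e(m+1,x_i'(m)),\\ \sum_{m\text{ even}}G_e(m,x_i(m))&=G_e(0,0)+\sum_{m\text{ odd}}G_e(m+1,x_i'(m)).\end{aligned}\tag{10}$$

*Every feasible rule has its trace in $S_\nu$.* By Lemmas 3 and 4, a feasible rule meets the polyhedral conditions, has integer $x,x'$, and satisfies Eq 10. Adding the two lines of Eq 10 gives Eq 7 with

$$k=a=0,\qquad g_m=h_m=t_m=q^{Lm}.$$

Lemma 2(i) supplies $0\le x_i(m)<x_i'(m)$. Lemma 5, applied to each coordinate, now yields $x(0)=0$ and $x'(m)=x(m+1)$ for all $m$. The trace is in $S_\nu$ by Lemma 2(ii).

*Every $f\in S_\nu$ is a trace.* Take the sequence $x(m)$ of Lemma 2(ii), and set $w=\nu$ everywhere. At $(m,0)$ put $\phi=f(m)$, $x=x(m)$, and $x'=x(m+1)$, and use Eq 8. At $(m,1)$ use Eq 9 and put

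$$x_i=1-x_i(m),\qquad x_i'=1-x_i(m+1).$$

By Eq 3, $P(Z\ge x_i)=P(Z\ge x_i')=1/2$. Both lines of Eq 10 hold term by term. Lemma 4 thus gives all the balancing rows, and Lemma 3 supplies the switch variables. ∎

**Corollary 1.** Consistency of geometric models is $\Sigma^1_1$-complete, even when only two constant entries of $b_2$ vary. There is also a family of consistent geometric models, varying in the same way, whose optimal value is $+\infty$ for $\nu\in J$ and 0 for $\nu\notin J$.

*Proof.* The necessity argument shows that consistency is $\Sigma^1_1$. For completeness, let $S_\nu$ be all of $\{0,1\}^{\mathbb N}$ if $\nu\in J$, and empty otherwise.

For the second statement, let $f\in S_\nu$ mean that $f$ is identically zero or $\nu\in J$. Add a variable $o\ge0$. In the use of Lemma 3, require "$\phi=1$ or $o=0$" when $D=0$, and $o=0$ when $D=1$. Maximize $E(o)$. If $\nu\notin J$, then $o$ vanishes identically. If $\nu\in J$, the trace can be identically 1, and $o$ can be any nonnegative constant when $D=0$. ∎

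By Lemma 1(c), inconsistency is not $\Sigma^1_1$. It therefore cannot be equivalent to the existence of countably many real multipliers satisfying an arithmetical condition. This rules out any theorem of the alternative of that form, even one with a multiplier for every row at every sample point.

**Corollary 2.**

(a) For every $\Sigma^1_1$ set $T\subseteq\mathbb N$, some geometric model has an optimal rule, and each of its optimal rules has the indicator of $T$ as its trace.

(b) For $q=1/2$, a real number $v$ is the optimal value of a geometric model if and only if the set of rationals below $v$ is $\Sigma^1_1$.

*Proof.* (a) The set of $f$ that vanish outside $T$ is $\Sigma^1_1$ by Lemma 1(a). Use its model and maximize $E(\phi)$. Every $f(m)$ has a positive weight in this objective, and $\phi=0$ when $D=1$.

(b) A rational $\rho$ is below the optimal value exactly when some feasible rule has expected profit above $\rho$. That is a $\Sigma^1_1$ condition.

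Conversely, in the models of Theorem 1,

$$E(\phi)=\tfrac18\sum_m f(m)2^{-\lfloor m/2\rfloor},$$

and this expression takes every value in $[0,1/2]$. For $v$ in that interval, let $S$ consist of those $f$ for which every rational below the expression is below $v$. This set is $\Sigma^1_1$, and the maximum over it is $v$. Any other $v$ is reached by taking $\nu=1$ and adding a rational multiple of $w$ to the objective. ∎

## 8. OTHER DISTRIBUTIONS AND SOME SPECIAL CASES

Equation 8 uses the geometric law to cancel the probability of a history. With a third period no such identity is needed. It is enough that two independent observations with the same law are as likely to occur in one order as in the other.

### Theorem 2

Let $(p_k)$ be a distribution on $\mathbb N$ with every $p_k>0$ and $\limsup p_{k+1}/p_k<1$, such as a Poisson or negative binomial distribution. Let $j\ge1$ be an integer and $(S_\nu)$ a $\Sigma^1_1$ family. There are three-period E models with rational data, differing only in two constant right-hand sides $\nu$ and $-\nu$, such that:

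(a) the right-hand sides are affine in four variables with law $p$ and $j+1$ fair coins, all independent, and $b_1=M$ is one of the four;

(b) every level is $1-2^{-j}$ or $1$;

(c) the first components of the feasible rules $X_2$, as functions of $M$, are exactly the members of $S_\nu$.

In particular, consistency of such models is $\Sigma^1_1$-hard.

*Proof.* The ratios $p_{k+1}/p_k$ are bounded, and eventually stay below a constant less than 1. Hence there are $\Gamma\ge1$ and a positive integer $L$ with

$$p_{k+2}\le\Gamma p_k,\qquad p_{k+L}\le\frac{p_k}{4\Gamma}\qquad\text{for all }k.$$

The sequences $g_m=p_{m-1}p_m$ and $h_m=p_{Lm}$ $(m\ge1)$, with $t_a=p_{La}$, then satisfy the hypotheses of Lemma 5.

First let $j=1$. The second-period decision is $(\phi,w,x,x')\ge0$, with $w=\nu$ imposed as before. After it is made, $b_2$ reveals variables $\eta_1,\eta_2,\eta_3$ of law $p$ and coins $C,D$. For each coordinate $i$ and $e\in\{0,1\}$, define the disjoint events

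$$\begin{aligned}I_{ie}:&\quad\eta_1=M-1,\quad\eta_2=Lx_i,\quad\text{and, if }e=1,\ \eta_3=LM;\\ O_{ie}:&\quad\eta_1=M+1,\quad\eta_2=Lx_i',\quad\text{and, if }e=1,\ \eta_3=L(M+1).\end{aligned}$$

Introduce third-period switches $(z_{ie},\bar z_{ie})$ with $z_{ie}+\bar z_{ie}=1$ surely. By Lemma 3, require $z_{ie}=C$ when $D=1$. When $D=0$ require the following:

- $(w,\phi,x,x')\in R$, and either $M\ge1$ or $x=0$;
- every entry of $x,x'$ is at most $\eta_1$ or at least $\eta_1+1$;
- $z_{ie}=1$ on $I_{ie}$, $z_{ie}=0$ on $O_{ie}$, and $z_{ie}=C$ otherwise.

Since $x,x'$ depend only on $M$ and $\eta_1$ has full support, the second requirement says exactly that they are integer vectors. In the third, the failure of an equation between integers is written as a difference of at least 1 or at most $-1$. All the requirements are therefore polyhedral.

Now

$$P(z_{ie}=1)=\tfrac12+\tfrac14\left[P(I_{ie})-P(O_{ie})\right],$$

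so the rows of this switch hold exactly when $P(I_{ie})=P(O_{ie})$. Summing over $M$ gives

$$P(I_{ie})=\sum_{m\ge1}G_e(m,x_i(m)),\qquad P(O_{ie})=\sum_{m\ge0}G_e(m+1,x_i'(m)).$$

By Lemma 5 with $k=1$ and $a=x_i'(0)$, these agree for both values of $e$ exactly when $x_i'(m)=x_i(m+1)$ for all $m\ge0$. Lemmas 2 and 3 give both inclusions in (c).

For general $j$ put $N=2^{j-1}$, and reveal $j-1$ further coins in the second period. Every row of level $1/2$ belongs to a switch. Write each switch variable as a sum of nonnegative variables, $u=u^{(1)}+\dots+u^{(N)}$, and replace its chance row by

$$P(u^{(l)}\le0)\ge1-2^{-j},\qquad l=1,\dots,N.$$

The new rows imply the old by the union bound. The argument above is unaffected by the further coins, so no new first component arises. Conversely, take a feasible rule for $j=1$. Let the further coins select $l$ uniformly, and place all of $u$ in $u^{(l)}$. Then $P(u^{(l)}>0)=2^{-j}$, as required. ∎

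Two special cases mark the scope of these results.

*Rules of moderate growth.* The rules in Theorem 1 need not be integrable. Excluding such rules does not make consistency decidable. In Lemma 2, omit the register $B$, set $\phi=0$, and use a deterministic machine that loads $\nu$, thereafter only increments, decrements, and tests, and has an undecidable halting set. Build the model of Section 7 from the resulting $R$. If the machine halts, there is no feasible rule. If it does not, every variable of the rule constructed is $O(m+\nu+1)$. Undecidability thus holds for any class containing the rules of at most linear growth.

*Tolerance in the levels.* Exactness is essential. Given a geometric model and a rational $\delta>0$, choose a finite set of sample points of probability at least $1-\delta$. There are finitely many ways to specify which rows must hold at which of these points, and each is tested by a linear program. If no solvable specification gives every row probability at least its level minus $\delta$, the model is inconsistent. Otherwise one obtains a rule with finitely many values that meets all the reduced levels.

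Nothing is asserted here about continuous data or mixed strategies. Whether two periods suffice for $\Sigma^1_1$-hardness with Poisson data is left open.

## 9. EXAMPLES

### Example 1

Apply Theorem 1 to a nonempty set $S$ with no hyperarithmetical member, as in Lemma 1(d). The model is consistent, but none of its feasible rules is hyperarithmetical.

Call a function $\bar\alpha$ from histories to vectors of probabilities an *allocation of conditional risk* if $E(\bar\alpha)\ge\alpha_2$ and the constraints

$$P(A_{22}X_2\le b_2\mid M,D)\ge\bar\alpha(M,D),\qquad X_2\ge0,\tag{11}$$

have a solution at every history. The conditional probabilities of any feasible rule form one. *In this model no allocation is hyperarithmetical.*

Suppose one were. At a given history, each component of $b_2$ is a rational constant or is distributed on a rational arithmetic progression. The solution set of relation 11 is therefore a nonempty rational polyhedron. Choose its first rational point in a fixed enumeration. For rational $X_2$ the conditional probabilities are computable rationals, so this choice is arithmetical in $\bar\alpha$. The resulting rule is feasible because $E(\bar\alpha)\ge\alpha_2$. Its trace is a hyperarithmetical member of $S$, which is impossible.

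The piecewise linear description of Charnes and Kirby is not contradicted here. Once $\bar\alpha$ is supplied, relation 11 is a linear system at each history. All the difficulty lies in supplying $\bar\alpha$.

Nor does the difficulty require constraints that are hard to satisfy. Subtract a new variable $s\ge0$ from the left side of every second-period inequality, and maximize $-E(s)$. Large values of $s$ satisfy the sure rows and bring the others as near to probability one as desired. The optimal value is 0 and is attained. Yet the optimal rules are just the feasible rules of the original model, with $s=0$, so none is hyperarithmetical.

### Example 2

Apply Theorem 1 to a set $S$ that is not Borel, as in Lemma 1(e). Add one variable $y$. In the use of Lemma 3, require $y=LM-K+1-\phi$ when $D=0$, and $y=0$ when $D=1$. Add two rows whose levels are allowed to vary:

$$P(y\le Z)\ge\theta,\qquad P(y\ge Z+1)\ge1-\theta.$$

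Since $y$ is an integer, they say that $P(Z\ge y)=\theta$. For a rule with trace $f$, the computation of Section 7 shows that this probability is

$$\Theta(f)=\tfrac14+\kappa+\kappa\sum_{m\ge0}q^{Lm}\left[q+(1-q)f(m)\right].$$

The model is thus consistent exactly for $\theta\in\Theta(S)$. The map $\Theta$ is continuous, and it is injective because $q^L\le1/4$. If $\Theta(S)$ were Borel, its inverse image $S$ would be Borel.

It follows that, for this one matrix and this one distribution, *the set of all level vectors at which the constraints are consistent is not a Borel set*, since its intersection with a line is not. With a zero objective, and the value $-\infty$ assigned to inconsistent problems, the optimal value is not a Borel function of the levels.

## REFERENCES

1. A. Charnes and M. J. L. Kirby, "Optimal Decision Rules for the E Model of Chance-Constrained Programming," Research Analysis Corporation, McLean, Va.
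2. M. J. Eisner, R. S. Kaplan, and J. V. Soden, "Admissible Decision Rules for the E-Model of Chance-Constrained Programming," *Mgt. Sci.*, 17 (5): 337–53 (1971).
3. S. J. Garstka and R. J.-B. Wets, "On Decision Rules in Stochastic Programming," *Math. Programming*, 7: 117–43 (1974).
4. J. Luedtke, S. Ahmed, and G. L. Nemhauser, "An Integer Programming Approach for Linear Programs with Probabilistic Constraints," *Math. Programming*, 122: 247–72 (2010).
5. M. Dyer and L. Stougie, "Computational Complexity of Stochastic Programming Problems," *Math. Programming*, 106: 423–32 (2006).
6. G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "A Comment on 'Computational Complexity of Stochastic Programming Problems,'" *Math. Programming*, 159: 557–69 (2016).
7. C. Buchheim, "On the Complexity of Two-Stage Stochastic Linear Optimization with Small Second Stage," arXiv:2605.25028 (2026).
8. V. Chernov and V. Chernov, "Conditions When the Problems of Linear Programming Are Algorithmically Unsolvable," arXiv:2311.06687 (2023).
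9. T. Brázdil, V. Brožek, V. Forejt, and A. Kučera, "Stochastic Games with Branching-Time Winning Objectives," *Proc. LICS*, 2006.
10. M. Chodil and A. Kučera, "The General and Finite Satisfiability Problems for PCTL Are Undecidable," arXiv:2404.10648 (2024).
11. F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour, "Simple Strategies in Multi-Objective MDPs," arXiv:1910.11024 (2019), Lemma 1 and the references given there.
12. A. K. Chandra, "Computable Nondeterministic Functions," *Proc. FOCS*, 1978.
13. H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.
14. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
15. M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, N.J., 1967.
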